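\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\g}{\gamma}

\begin{document}

\title{Subgame Perfect Portfolios and Utility Weighted Discount Rates:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Mbodji and Pirvu constructed a subgame perfect strategy for the finite horizon Merton
problem with power utility and a $C^1$ discount function. Their market has one stock,
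coefficients that are bounded and Lipschitz in time and log price, and volatility bounded
away from zero. We give a short, self-contained proof of their theorem. The utility
weighted discount rate is obtained from a covariance bound, as the fixed point of a
contraction on all bounded Borel functions. A single integral identity then gives both its
regularity and the linear equation for the value function. Subgame perfection follows
directly from the budget constraint. The last step also shows that a deviation of length
$\epsilon$ gains at most $O(\epsilon^2)$, uniformly over admissible deviations.

\medskip
\noindent\textbf{Key words.} Merton problem, time inconsistency, subgame perfect
strategies, extended HJB equation.

\noindent\textbf{AMS subject classifications.} 91G10, 93E20, 60H30.

\section{Introduction}

This paper is about consumption and investment when the discount rate is not constant and
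the market coefficients move with the stock price. An agent who discounts hyperbolically,
for instance, will later wish to abandon the plan that is best today. If the agent cannot
commit, the natural solution is an equilibrium between successive selves, called a subgame
perfect strategy.

Let us recall the closest work. Subgame perfect strategies for the Merton problem with
constant coefficients were introduced in \cite{EP} and characterized by an extended
Hamilton Jacobi Bellman (HJB) equation in \cite{EMP}. General theories of such equations
are developed in \cite{BKM} and \cite{Yong}. The idea that a time inconsistent agent acts as
if discounting at a weighted average of discount rates appears in \cite{Barro} and
\cite{LM}. Mbodji and Pirvu \cite{MP} made this average, the \emph{utility weighted discount
rate}, the unknown of a fixed point problem, and thereby solved the power utility problem
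with stochastic coefficients. A version for general utilities and constant coefficients is
given in \cite{Mb}. Recently, \cite{LMW1} and \cite{LMW2} proved global existence for
equilibrium HJB equations with controlled diffusion. They assume compact control sets and
bounded data, so they do not cover the present model.

Our goal is a simpler proof of the main result of \cite{MP}, Theorem 5.6, including the
existence of every object in its statement. The only earlier proof we know is the one in
\cite{MP}; numbering and comparisons refer to its arXiv version. That proof has three parts.
Exponential moment bounds and Gronwall estimates for the stochastic flow produce an
invariant set of Lipschitz functions on which the iteration contracts. A linear equation is
then solved, and the gradient of its solution is bounded by difference quotients. Finally, a
general verification theorem is proved by passing to the limit in a three term decomposition.

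\textbf{Contributions}: Under Assumption \ref{ass}, which is implied by the standing
assumption of \cite{MP}, we replace these parts as follows.
\begin{enumerate}
\item The fixed point operator is a mean, so its derivative is a covariance. This gives a
contraction on all bounded Borel functions. No invariant set and no moment or flow estimate
is needed.
\item We take the denominator of that mean as the definition of the wealth to consumption
ratio $v$. One integral identity shows that the fixed point is regular, that $v$ has a
bounded gradient in log price, and that $v$ solves the linear equation.
\item We compare a deviation with the candidate strategy through the budget constraint and
one scalar inequality. No verification theorem is needed, and the limit in the definition
of subgame perfection is replaced by a uniform bound of order $\epsilon^2$.
\end{enumerate}
Besides basic stochastic calculus and the contraction principle, we use only the classical
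solvability of the linear parabolic Cauchy problem, which \cite{MP} also needs.

Several ingredients are borrowed. The fixed point operator, the candidate strategy, the
formula for its consumption and the change of measure come from \cite{MP}, where $v$ is also
identified with the denominator at the end of the proof. The covariance formula and the
exponentially weighted (Bielecki) norm are standard. The budget argument is the martingale
method of \cite{CH} and \cite{KLS}. Lemma \ref{lem} is a classical smoothing estimate, which
we prove by a coupling in the spirit of \cite{LR}. In their setting, \cite{LMW1} also use
parabolic smoothing for the nonlocal term, and obtain a uniform $\epsilon^2$ bound from the
HJB equation.

\textbf{Organization of the paper}: Section 2 sets up the model. Sections 3 and 4 define
subgame perfect strategies and value functions. The results are stated in Section 5, and
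Section 6 concludes. All proofs are in the Appendix.

\section{The Model}

\subsection{The Financial Market}

Fix a horizon $T$ and a one dimensional Brownian motion $W$ with completed filtration
$\{\mathcal F_t\}$. Cash earns the rate $r$, and the stock price satisfies
\[
dS(s)=S(s)\,[(r+\sigma\theta)\,ds+\sigma\,dW(s)].
\]
The rate $r$, the volatility $\sigma$ and the market price of risk $\theta$ are functions of
$(t,z)\in[0,T]\times(0,\infty)$, evaluated at $(s,S(s))$.

\begin{assumption}\label{ass}
The functions $r,\theta,\sigma$ are bounded and Lipschitz in $(t,\log z)$, and
$\sigma\ge\sigma_0$ for a constant $\sigma_0>0$.
\end{assumption}

This follows from Assumption 2.1 of \cite{MP}, where the coefficients are bounded and
Lipschitz and $zr_z$, $z\theta_z$, $z\sigma_z$ are bounded. An agent who holds the fraction
$\pi$ of wealth in the stock and consumes at the proportional rate $c$ has wealth
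\begin{equation}\label{wealth}
dX(s)=X(s)\,[(r+\sigma\theta\pi-c)\,ds+\sigma\pi\,dW(s)].
\end{equation}

\subsection{Time Preferences and Risk Preferences}

The discount function $h$ is positive and $C^1$ on $\{0\le t\le s\le T\}$, with $h(t,t)=1$.
Its discount rate $\rho=\frac1h\frac{\partial h}{\partial t}$ is then bounded and uniformly
continuous, and
\begin{equation}\label{h}
h(t,s)=\exp\Big(-\int_t^s\rho(u,s)\,du\Big).
\end{equation}
We write $\|\cdot\|$ for the supremum norm. The utility is $U(x)=x^\g/\g$ with $\g<1$ and
$\g\ne0$. We put $p=1/(1-\g)$, so that $p\g=p-1$.

\subsection{The Expected Utility}

A strategy is a progressively measurable pair $(\pi,c)$ with $c>0$ and
$\int(\pi^2+c)\,ds<\infty$ almost surely. Thus \eqref{wealth} has a unique solution, which is
positive. The strategy is \emph{admissible} if $\sup_s (cX)(s)^\g$ and $\sup_s X(s)^\g$ are
integrable. To treat consumption and bequest together, let
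\[
\nu(ds)=ds+\delta_T(ds),\qquad C(s)=c(s)X(s)\ \ (s<T),\qquad C(T)=X(T).
\]
Given $S(t)=z$ and $X(t)=x$, the criterion of the agent at time $t$ is
\[
J(t,z,x,\pi,c)=\E_t\int_{[t,T]}h(t,s)\,U(C(s))\,\nu(ds).
\]
The generator of $(S,X)$ is
\[
\Ac^{\pi,c}V=(r+\sigma\theta)zV_z+(r+\sigma\theta\pi-c)xV_x
+\tfrac{\sigma^2}{2}\big(z^2V_{zz}+2\pi zxV_{zx}+\pi^2x^2V_{xx}\big).
\]

\section{Subgame Perfect Strategies}

Let $(\bar\pi,\bar c)$ be an admissible strategy given by a feedback map $G=(G_\pi,G_c)$ of
time, stock price and wealth. A \emph{deviation of length $\epsilon$ at time $t$} is an
admissible strategy $(\pi_\epsilon,c_\epsilon)$ that is arbitrary on $[t,t+\epsilon]$ and
follows the feedback $G$ afterwards.

\begin{definition}[\cite{EP}, \cite{MP}]
The strategy $(\bar\pi,\bar c)$ is \emph{subgame perfect} if, for all $t<T$, all $z,x>0$ and
all such deviations,
\[
\liminf_{\epsilon\downarrow0}
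\frac{J(t,z,x,\bar\pi,\bar c)-J(t,z,x,\pi_\epsilon,c_\epsilon)}{\epsilon}\ge0 .
\]
\end{definition}

\section{The Value Function}

Let $V(t,z,x)$ be of class $C^{1,2,2}$ with $V_x>0>V_{xx}$. The map
$(\pi,c)\mapsto\Ac^{\pi,c}V+U(cx)$ is strictly concave on $\R\times(0,\infty)$. By the first
order conditions, its maximizer is
\begin{equation}\label{foc}
G_\pi=-\frac{\theta V_x+\sigma zV_{zx}}{\sigma xV_{xx}},\qquad G_c=\frac{V_x^{-p}}{x}.
\end{equation}

\begin{definition}
$V$ is a \emph{value function} if the feedback \eqref{foc} defines an admissible strategy
$(\bar\pi,\bar c)$ and $V(t,z,x)=J(t,z,x,\bar\pi,\bar c)$ for all $(t,z,x)$.
\end{definition}

\section{Main Results}

Assumption \ref{ass} and the conditions of Section 2.2 are in force throughout.

\subsection{The Extended HJB}

\begin{definition}
Let $V$ be $C^{1,2,2}$ and concave in $x$, and let $(\bar\pi,\bar c)$ be admissible with
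consumption $\bar C$. The triple $(V,\bar\pi,\bar c)$ \emph{solves the extended HJB} if
$V(T,z,x)=U(x)$,
\begin{equation}\label{hjb}
V_t+\sup_{\pi,c}\{\Ac^{\pi,c}V+U(cx)\}
=\E_t\int_{[t,T]}\frac{\partial h}{\partial t}(t,s)\,U(\bar C(s))\,\nu(ds),
\end{equation}
and $(\bar\pi,\bar c)$ attains the supremum.
\end{definition}

The right hand side of \eqref{hjb}, divided by $J(t,z,x,\bar\pi,\bar c)$, is the utility
weighted discount rate of $(\bar\pi,\bar c)$.

\subsection{Fixed Point Characterization of the Discount Rate}

For a bounded Borel function $\phi$ on $[0,T]\times(0,\infty)$, and given $S(t)=z$, set
\begin{align*}
\Gamma_\phi(t,s)&=\exp\Big(p\g\int_t^s\big(r+\tfrac{\theta^2}{2}-\phi\big)\,du
+p\g\int_t^s\theta\,dW(u)\Big),\\
F_j[\phi](t,z)&=\E_t\int_{[t,T]}\rho(t,s)^j\,h(t,s)\,\Gamma_\phi(t,s)\,\nu(ds),\qquad j=0,1.
\end{align*}
The operator of \cite{MP} is $F[\phi]=F_1[\phi]/F_0[\phi]$.

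\begin{theorem}\label{thm:fp}
$F$ has exactly one bounded Borel fixed point $\Q$, and $\|\Q\|\le\|\rho\|$.
\end{theorem}

\subsection{Characterization of the Value Function}

\begin{proposition}\label{prop:v}
$\Q$ is continuous, and Lipschitz in $\log z$ uniformly in $t$. The function $v=F_0[\Q]$ is
the unique bounded $C^{1,2}([0,T]\times(0,\infty))$ solution of
\begin{equation}\label{pde}
v_t+\frac{\sigma^2z^2}{2}v_{zz}+(r+p\sigma\theta)zv_z
+p\Big(\g r+\frac{\g p\theta^2}{2}-\Q\Big)v+1=0,\qquad v(T,z)=1.
\end{equation}
It is bounded away from zero, and $zv_z$ is bounded.
\end{proposition}

We can now state the theorem of Mbodji and Pirvu, with the addition of \eqref{gain}.

\begin{theorem}\label{thm:main}
Let $V(t,z,x)=v(t,z)^{1-\g}U(x)$, and let $(\bar\pi,\bar c)$ be given by the feedback
\begin{equation}\label{strategy}
\bar G_\pi=\frac{\theta}{(1-\g)\sigma}+\frac{zv_z}{v},\qquad \bar G_c=\frac1v .
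\end{equation}
Then $V$ is a value function, $(V,\bar\pi,\bar c)$ solves the extended HJB, and
$(\bar\pi,\bar c)$ is subgame perfect, with utility weighted discount rate $\Q$. Moreover,
every deviation of length $\epsilon<T-t$ at time $t$ satisfies
\begin{equation}\label{gain}
J(t,z,x,\pi_\epsilon,c_\epsilon)-J(t,z,x,\bar\pi,\bar c)\le K\epsilon^2\,|V(t,z,x)|,
\end{equation}
where $K$ depends only on $\g$, $\|\rho\|$ and $T$.
\end{theorem}

The proofs of these three results are in the Appendix.

\begin{remark}
Our $\Q$ and $v$ are those of \cite{MP}. The fixed point there is bounded and continuous, so
it equals $\Q$ by Theorem \ref{thm:fp}. The solution of \eqref{pde} used there is the
Feynman--Kac solution, which is bounded. Uniqueness for \eqref{pde} needs some growth
restriction, as it does for the heat equation.
\end{remark}

\section{Conclusion}

In the model of Section 2, the utility weighted discount rate can be constructed before
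anything is known about its regularity, which follows afterwards from the nondegeneracy of
the volatility. The resulting consumption satisfies the Euler equation of an agent who
discounts at the rate $\Q$. Over a time $\epsilon$, the weights of that agent and those of
the current self differ by a factor $1+O(\epsilon)$. This is why no deviation gains more than
$O(\epsilon^2)$.

\section{Appendix}

\begin{proof}[\bf Proof of Theorem \ref{thm:fp}]
Fix $(t,z)$ and bounded Borel functions $\phi_0,\phi_1$. For $a\in[0,1]$ let
$\phi_a=\phi_0+a(\phi_1-\phi_0)$. Let $m_a$ be the probability measure on
$\Omega\times[t,T]$ proportional to $h(t,s)\Gamma_{\phi_a}(t,s)\,d\mathbb P\,\nu(ds)$; the
total mass is finite because $r,\theta,\phi_a$ are bounded. Then $F[\phi_a](t,z)$ is the mean
of $\rho(t,s)$ under $m_a$. In particular, $F$ takes values in the Borel functions bounded by
$\|\rho\|$.

We have $\Gamma_{\phi_a}=e^{aB}\Gamma_{\phi_0}$, where
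$B=-p\g\int_t^s(\phi_1-\phi_0)(u,S(u))\,du$ is bounded. The quotient rule gives
\[
\Big|\frac{d}{da}F[\phi_a](t,z)\Big|=\big|\operatorname{Cov}_{m_a}(\rho,B)\big|
\le\|\rho\|\,\sup|B| .
\]
Put $\kappa=|p\g|\,\|\rho\|$ and $\|\phi\|_*=\sup_{t,z}e^{-2\kappa(T-t)}|\phi(t,z)|$.
Integrating over $a$ yields
\[
|F[\phi_1]-F[\phi_0]|(t,z)\le\kappa\,\|\phi_1-\phi_0\|_*\int_t^Te^{2\kappa(T-u)}du
\le\tfrac12\,e^{2\kappa(T-t)}\|\phi_1-\phi_0\|_* .
\]
So $F$ is a contraction of the Banach space of bounded Borel functions with norm
$\|\cdot\|_*$.
\end{proof}

From now on we use the variable $y=\log z$ and the process $Y=\log S$, keeping the same
letters for functions. Set
\[
k=p\g\big(r+\tfrac{p\theta^2}{2}\big),\qquad b=r+p\sigma\theta-\tfrac{\sigma^2}{2},\qquad
\Lc=\tfrac{\sigma^2}{2}\partial_y^2+b\,\partial_y .
\]
Then \eqref{pde} reads
\begin{equation}\label{pdey}
v_t+\Lc v+(k-p\Q)v+1=0,\qquad v(T,\cdot)=1.
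\end{equation}
Let $\bar\E_{t,y}$ denote expectation when $Y$ is the diffusion with generator $\Lc$ started
at $(t,y)$, and put
\[
Rf(t,y)=\bar\E_{t,y}\int_t^Tf(u,Y(u))\,du .
\]
Call a function of $(t,y)$ \emph{regular} if it is bounded, uniformly continuous, and
Lipschitz in $y$ uniformly in $t$. The functions $\sigma,b,k$ are regular.

We quote one result on linear equations \cite[Theorem 5.1.9]{Lun}. Suppose that the
coefficients of $\Lc$ and the source $f$ are bounded, uniformly continuous, and H\"older in
$y$ uniformly in $t$, and that $\inf\sigma^2>0$. Then $u_t+\Lc u+f=0$, $u(T,\cdot)=0$, has a
solution with $u,u_t,u_y,u_{yy}$ bounded and continuous on $[0,T]\times\R$. By It\^o's
formula this solution is $Rf$. Hence
\begin{equation}\label{linear}
f\text{ regular}\quad\Longrightarrow\quad Rf\in C^{1,2}([0,T]\times\R)\ \text{ and }\
(\partial_t+\Lc)Rf=-f .
\end{equation}

\begin{lemma}\label{lem}
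There is a constant $K_0$ such that, for every bounded Borel function $f$,
\[
|Rf(t,y)-Rf(t',y')|\le K_0\|f\|\,\big(|y-y'|+|t-t'|^{1/2}\big).
\]
\end{lemma}

\begin{proof}
First let $t=t'$. Since $|Rf|\le T\|f\|$, we may assume $0<y-y'<1$. Run independent
$\Lc$-diffusions $Y,Y'$ from $(t,y)$ and $(t,y')$. Let $\tau$ be the exit time of
$\Delta=Y-Y'$ from $(0,1)$, capped at $T$. The values of $Rf$ at $(\tau,Y(\tau))$ and
$(\tau,Y'(\tau))$ agree if $\Delta(\tau)=0$ or $\tau=T$. By the strong Markov property,
\[
|Rf(t,y)-Rf(t,y')|\le2\|f\|\,\big(\E[\tau-t]+T\,\mathbb P(\Delta(\tau)=1)\big).
\]
Take $n=(1+2\|b\|)/\sigma_0^2$. Before $\tau$, the drift of $1-e^{-n\Delta}$ is at most
$ne^{-n\Delta}(2\|b\|-n\sigma_0^2)\le-ne^{-n}$. Therefore
\[
ne^{-n}\,\E[\tau-t]+(1-e^{-n})\,\mathbb P(\Delta(\tau)=1)\le1-e^{-n(y-y')}\le n(y-y'),
\]
which gives the Lipschitz bound in $y$. For $t<t'$, combine this bound with
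\[
\big|Rf(t,y)-\bar\E_{t,y}Rf(t',Y(t'))\big|\le\|f\|(t'-t),\qquad
\bar\E_{t,y}|Y(t')-y|\le\|b\|(t'-t)+\|\sigma\|\sqrt{t'-t}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:v}]
The variable $\Gamma_\Q(t,s)$ is the product of $\exp\int_t^s(k-p\g\Q)\,du$ and the
stochastic exponential of $p\g\int_t^s\theta\,dW$. By Girsanov's theorem, the second factor
turns $Y$ into the $\Lc$-diffusion. With $g(u,s,y)=(k-p\g\Q)(u,y)-\rho(u,s)$, formula
\eqref{h} therefore gives
\begin{equation}\label{beta}
F_j[\Q](t,y)=\int_{[t,T]}\rho(t,s)^j\beta(t,s,y)\,\nu(ds),\qquad
\beta(t,s,y)=\bar\E_{t,y}\exp\int_t^sg(u,s,Y(u))\,du .
\end{equation}
Clearly $e^{-T\|g\|}\le\beta\le e^{T\|g\|}$. As $\nu$ has a unit mass at $T$, we get
$v\ge e^{-T\|g\|}$. The identity $e^{\int_t^sg}=1+\int_t^sg(u)\,e^{\int_u^sg}\,du$ and the
Markov property give
\begin{equation}\label{duhamel}
\beta(t,s,y)=1+\bar\E_{t,y}\int_t^s(g\beta)(u,s,Y(u))\,du .
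\end{equation}
We use this identity twice.

First, for fixed $s$, it says that $\beta-1=R[g\beta\,\mathbf 1_{\{u\le s\}}]$ for $t\le s$.
By Lemma \ref{lem}, $\beta$ is Lipschitz in $y$ and H\"older in $t$, uniformly in $s$. Since
$\rho$ is uniformly continuous, \eqref{beta} shows that $v=F_0[\Q]$ and $F_1[\Q]$ are
regular. So is their quotient $\Q$.

Second, integrate \eqref{duhamel} against $\nu(ds)$ over $[t,T]$. Fubini's theorem and the
fixed point relation $F_1[\Q]=\Q v$ give
\[
v=1+R\big[1+(k-p\g\Q)v-F_1[\Q]\big]=1+R\big[1+(k-p\Q)v\big].
\]
The last bracket is regular. By \eqref{linear}, $v$ is $C^{1,2}$ and solves \eqref{pdey}.
The derivative $v_y=zv_z$ is bounded because $v$ is Lipschitz in $y$.

Finally, let $u$ be the difference of two bounded solutions. Along the $\Lc$-diffusion,
$u(s,Y(s))\exp\int_t^s(k-p\Q)$ is a bounded local martingale that vanishes at $T$. Hence
$u=0$.
\end{proof}

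\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:v}, $\bar\pi$ and $\bar c$ are bounded, and $\bar c$ is bounded away
from zero. So the strategy is admissible. Also, $V$ is $C^{1,2,2}$ with $V_x>0>V_{xx}$ and
$V(T,z,x)=U(x)$, and for this $V$ the maximizer \eqref{foc} is \eqref{strategy}.

Start from $(t,z,x)$. Let $\bar X$ and $\bar C$ be the wealth and consumption under
$(\bar\pi,\bar c)$. Since $v(T,\cdot)=1$, we have $\bar C=\bar X/v$ on all of $[t,T]$. Put
\[
H(s)=\exp\Big(-\int_t^s\big(r+\tfrac{\theta^2}{2}\big)du-\int_t^s\theta\,dW(u)\Big),\qquad
\Lambda(s)=\exp\Big(-\int_t^s\Q\,du\Big).
\]
For any strategy, the positive process $N(s)=H(s)X(s)+\int_t^sHC\,du$ satisfies
$dN=HX(\sigma\pi-\theta)\,dW$, so it is a supermartingale starting at $x$. For the bounded
strategy $(\bar\pi,\bar c)$ it is a martingale, which we call $\bar N$.

\medskip\noindent\emph{Step 1: the Euler equation.}
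Write $\eta=\sigma v_y/v$, so that $\sigma\bar\pi=p\theta+\eta$. Under $\mathbb P$ the drift
of $Y$ is $b+(1-p)\sigma\theta$. It\^o's formula, \eqref{wealth} and \eqref{pdey} give
\begin{align*}
d\log\bar X&=\big[r+\theta(p\theta+\eta)-\tfrac1v-\tfrac12(p\theta+\eta)^2\big]ds
+(p\theta+\eta)\,dW,\\
d\log v&=\big[p\Q-k-\tfrac1v+(1-p)\theta\eta-\tfrac12\eta^2\big]ds+\eta\,dW.
\end{align*}
Subtracting, $d\log\bar C=p(r+\frac{\theta^2}{2}-\Q)\,ds+p\theta\,dW$. Hence
$\bar C(s)^\g=(x/v(t,z))^\g\,\Gamma_\Q(t,s)$, and by the definition of $F_0$ and $F_1$,
\begin{equation}\label{value}
J(t,z,x,\bar\pi,\bar c)=U(x/v)F_0[\Q]=V,\qquad
\E_t\int_{[t,T]}\frac{\partial h}{\partial t}\,U(\bar C)\,d\nu=U(x/v)F_1[\Q]=\Q V .
\end{equation}
So $V$ is a value function, and $\Q$ is the utility weighted discount rate of
$(\bar\pi,\bar c)$. The same computation says that $\Lambda\bar C^{\g-1}=\lambda H$, where
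$\lambda=\bar C(t)^{\g-1}$. Multiplying by $\bar C$ and by $\bar X$, we obtain the two forms
of the Euler equation that we need:
\begin{equation}\label{euler}
\Lambda\,\bar C^{\g}=\lambda H\bar C,\qquad
\g\Lambda\,V(s,S,\bar X)=\lambda H\bar X .
\end{equation}

\medskip\noindent\emph{Step 2: the extended HJB.}
By \eqref{euler},
\[
\Lambda(s)V(s,S(s),\bar X(s))+\int_t^s\Lambda\,U(\bar C)\,du=\frac{\lambda}{\g}\,\bar N(s)
\]
is a martingale. Its drift $\Lambda\,[V_t+\Ac^{\bar\pi,\bar c}V+U(\bar C)-\Q V]$ is
continuous in $s$, so it vanishes identically. Taking $s=t$ gives
$V_t+\Ac^{\bar\pi,\bar c}V+U(\bar cx)=\Q V$ for $t<T$, and at $T$ by continuity. Since
$(\bar\pi,\bar c)$ is the maximizer, this is \eqref{hjb} by \eqref{value}.

\medskip\noindent\emph{Step 3: subgame perfection.}
Let $\tau=t+\epsilon<T$, and let $X$ and $C$ belong to a deviation of length $\epsilon$. Put
\[
\xi(s)=\frac{C(s)}{\bar C(s)}\ \ (t\le s<\tau),\qquad \xi(\tau)=\frac{X(\tau)}{\bar X(\tau)},
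\qquad M(ds)=H(s)\bar C(s)\,ds+H(\tau)\bar X(\tau)\,\delta_\tau(ds).
\]
Integrals against $M$ are over $[t,\tau]$. We have $\int dM=\bar N(\tau)$ and
$\int\xi\,dM=N(\tau)$, which gives the budget constraint
\begin{equation}\label{budget}
\E_t\int\xi\,dM\le x=\E_t\int dM .
\end{equation}

Next we express utility through $M$. Let
$A(u)=\E_\tau\int_{[\tau,T]}h(u,s)\bar C(s)^\g\,\nu(ds)$ for $u\le\tau$, and set
\[
w(s)=\frac{h(t,s)}{\Lambda(s)}\ \ (t\le s<\tau),\qquad
w(\tau)=\frac{A(t)}{\Lambda(\tau)A(\tau)} .
\]
By \eqref{h}, the ratio $h(t,s)/h(\tau,s)$ lies between $e^{-\|\rho\|\epsilon}$ and
$e^{\|\rho\|\epsilon}$ for $s\ge\tau$, and hence so does $A(t)/A(\tau)$. The same bounds hold
for $h(t,s)$ and $\Lambda(s)$ when $s\le\tau$. Therefore
\begin{equation}\label{w}
|\log w|\le2\|\rho\|\epsilon .
\end{equation}
By \eqref{value} at time $\tau$, $A(\tau)=\g V(\tau,S(\tau),\bar X(\tau))$. So \eqref{euler}
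gives $A(t)=\lambda w(\tau)H(\tau)\bar X(\tau)$, and $h(t,s)\bar C^\g=\lambda wH\bar C$ for
$s<\tau$. The feedback \eqref{strategy} does not depend on wealth, so $C=\xi(\tau)\bar C$ on
$(\tau,T]$. Conditioning on $\mathcal F_\tau$, we get
\[
J(t,z,x,\pi_\epsilon,c_\epsilon)
=\E_t\Big[\int_t^\tau h(t,s)\,\bar C^\g\,U(\xi)\,ds+A(t)\,U(\xi(\tau))\Big]
=\lambda\,\E_t\int w\,U(\xi)\,dM .
\]
The same formula with $\xi=1$ gives $J(t,z,x,\bar\pi,\bar c)$.

For $w>0$, the concave function $\xi\mapsto wU(\xi)-\xi$ is largest at $\xi=w^p$. Thus
\[
w\,\big(U(\xi)-U(1)\big)\le\xi-1+\Psi(w),\qquad \Psi(w)=\frac{w^p-1-p(w-1)}{p-1}.
\]
Since $\Psi(1)=\Psi'(1)=0$, \eqref{w} implies $\Psi(w)\le K_1\epsilon^2$, where $K_1$ depends
only on $\g$, $\|\rho\|$ and $T$. Integrating against $M$ and using \eqref{budget},
\[
J(t,z,x,\pi_\epsilon,c_\epsilon)-J(t,z,x,\bar\pi,\bar c)
\le\lambda\,\E_t\int(\xi-1+K_1\epsilon^2)\,dM\le K_1\epsilon^2\lambda x .
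\]
As $\lambda x=\g V(t,z,x)$, this is \eqref{gain}. Dividing by $\epsilon$ and letting
$\epsilon\downarrow0$ shows that $(\bar\pi,\bar c)$ is subgame perfect.
\end{proof}

\end{document}
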